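\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathcal K}}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A von Neumann Stability Theorem for Physics-Informed Random Projection Neural Networks and Non-Normal Systems of ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study physics-informed random projection neural networks (PI-RPNNs) for stiff systems $u'=Au$ with non-normal $A$. A least-squares step depends on both $A$ and $A^*$, so neither diagonalization nor von Neumann's inequality applies to it. Indeed, we show that an A-stable network can be unstable on a dissipative $3\times3$ system. We prove that this cannot happen with random Fourier features or with polynomials. Whenever $A+A^*\le0$, and for every step size, the training loss never increases from one step to the next, and all powers of the step operator are bounded independently of $A$, of the dimension and of the step size. The bound is in the Euclidean norm if the initial condition is penalized, and in a graph norm if it is imposed exactly. We deduce an explicit error bound that grows linearly in time, stiffness-independent convergence of arbitrary order for semilinear systems, and a stability bound for flat Gaussian features. Finally, we show that eigenvalues in the left half-plane do not suffice for stability.
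\end{abstract}

\section{Introduction}
Physics-informed neural networks solve a differential equation by minimizing its residual \cite{raissi}. In random projection neural networks (RPNNs) the features are drawn once and kept fixed \cite{rahimi}, so that for a linear equation training is a linear least-squares problem. Applied on successive time intervals, such networks give accurate solvers for stiff ODEs and evolution PDEs \cite{parsimonious,dong}. One then needs to know whether errors are amplified from one interval to the next. Chen, E and Luo \cite{chen} showed that the error of block time marching with random features grows exponentially when a certain transfer matrix has an eigenvalue outside the unit disc, and they observed such growth numerically.

Fabiani, Bollt, Siettos and Yannacopoulos \cite{source} began a linear stability theory for PI-RPNNs, and their paper is our starting point. They proved asymptotic stability for $u'=\lambda u$, $\lambda<0$, in a limit in which the Gaussian features become constant, and reported A-stability numerically. They treated systems by passing to diagonal or Jordan form, and tested the method on a non-normal system.

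For Runge--Kutta methods the passage from scalar equations to systems is classical. A step is a rational function $R(hA)$, and von Neumann's inequality \cite{vn} turns A-stability into $\|R(hA)\|\le1$ for every \emph{dissipative} matrix, that is, whenever $A+A^*\le0$ (see \cite[Section IV.11]{hw}, and \cite{sun} for the associated energy identities). This is the result needed for discretized transport, convection--diffusion and damped wave equations, whose eigenvector bases can be arbitrarily ill conditioned. For residual minimization the argument is not available. The normal equations contain $A^*$, and a non-unitary change of coordinates changes the loss, and hence the scheme.

Existing analyses do not meet this difficulty. Stability is inherited from an underlying implicit Euler scheme in the time-discrete results of \cite{gazoulis,munoz}. Least-squares collocation is reduced to a Runge--Kutta method in \cite{brugnano} by dropping the Jacobian term of the normal equations. The spectral convergence results of \cite{ming} concern a single solve. To our knowledge, no counterpart of von Neumann's theorem has been proved for residual minimization of arbitrary order, even for least-squares finite elements in time, which go back to \cite{zl}.

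Here we prove such a theorem for Fourier features, with polynomials as a special case. Our two main results hold for every dissipative $A$ and every step size:
\begin{itemize}
\item any network on one interval can be continued to the next interval with no larger loss, whatever the number of features (Theorem \ref{thm:loss});
\item the step operator is power bounded, uniformly in $A$, in the dimension and in the step size (Theorem \ref{thm:main}).
\end{itemize}
They cover both exact and penalized initial conditions, and both exact integration of the residual and sufficiently accurate symmetric collocation rules.

The first result comes from a determinant identity for the scalar problem. We transfer it to matrices by the hereditary calculus of Agler \cite{agler}, in which all adjoints are kept on one side. For the second result we use the dissipation of the scheme to absorb the terms caused by non-commutativity. This idea goes back to Kreiss's work on difference schemes with variable coefficients \cite{kreiss}.

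In Section \ref{sec:setup} we define the scheme and estimate its loss on one interval. Section \ref{sec:stab} contains the stability analysis, first for scalar equations and then for systems, and its consequences for semilinear problems and for the Gaussian features of \cite{source}. Section \ref{sec:ex} gives three examples that delimit the results.

\section{RPNNs with Fourier features as approximators of solutions of ODEs}\label{sec:setup}
We consider the initial value problem
\begin{equation}\label{eq:ivp}
u'=Au+g(t,u),\qquad u(0)=u_0\in\C^d .
\end{equation}
The Euclidean norm is $|\cdot|$, inner products are linear in the first argument, and $\Pi_m$ denotes the polynomials of degree at most $m$. For a step $h>0$ put $t_n=nh$ and $Z=hA$. On the $n$th interval we use the variable $s\in[0,1]$, with $t=t_{n-1}+hs$.

Given $N\ge2$ frequencies $\omega=(\omega_1,\dots,\omega_N)\in\R^N$, the feature space is
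\[
V=\ker P(\partial_s),\qquad P(z)=\prod_{j=1}^N(z-i\omega_j).
\]
For distinct frequencies $V$ is spanned by the Fourier features $e^{i\omega_js}$, and for $\omega=0$ it is $\Pi_{N-1}$. If the frequencies are symmetric about $0$ and the problem is real, all that follows applies to real networks of sines and cosines.

We assume throughout that $\omega$ is \emph{nonresonant}, meaning that $\phi(0)$ and $\phi(1)$ are linearly independent functionals on $V$. This excludes only the case in which the $\omega_j$ are distinct and all their differences lie in $2\pi\mathbb Z$. It holds almost surely for frequencies, or pairs $\pm\omega_j$, drawn independently from a continuous distribution.

Let $\mu$ be a probability measure on $[0,1]$ such that the $L^2(\mu)$ seminorm is a norm on $V$. It may be Lebesgue measure, or a weighted set of $M$ collocation points. Starting from $\hat u_0=u_0$, the PI-RPNN finds $U_n\in V^d$ minimizing
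\begin{equation}\label{eq:loss}
\int_0^1\big|U'-ZU-hg(t_{n-1}+hs,U)\big|^2\,d\mu+\beta^{-1}|U(0)-\hat u_{n-1}|^2
\end{equation}
and sets $\hat u_n=U_n(1)$. The value of \eqref{eq:loss} at $U_n$ is the loss $\ell_n$. For $\beta>0$ the initial condition is penalized, as in \cite{chen}. The case $\beta=0$ means that it is imposed exactly, as in \cite{source}. We use no ridge term.

To treat both cases together, we call a pair $\bm U=(U,\sigma)\in V^d\times\C^d$ a \emph{network}, and put
\[
\In\bm U=U(0)+\sqrt\beta\,\sigma,\qquad \Out\bm U=U(1),\qquad
L\bm U=(U'-ZU,\sigma)\in L^2(\mu;\C^d)\times\C^d .
\]
A step then minimizes the norm of the residual $L\bm U-(hg,0)$ subject to $\In\bm U=\hat u_{n-1}$. A \emph{chain} is any sequence of networks with $\In\bm U_1=u_0$ and $\In\bm U_n=\Out\bm U_{n-1}$.

If $L\bm U=0$ and $\In\bm U=0$, then $\bm U=0$. Hence, for every matrix $Z$,
\[
J(v)=\min\{\|L\bm U\|^2:\ \In\bm U=v\}
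\]
is attained at a unique network, which is linear in $v$ and continuous in $Z$. We write its output as $Rv$. For $g=0$ we thus have $\hat u_n=R^nu_0$ and $\ell_n=J(\hat u_{n-1})$. Stability will be measured in the norm
\[
\|v\|_Z=|v|\quad(\beta>0),\qquad\qquad \|v\|_Z=|(I-Z)v|\quad(\beta=0).
\]
For dissipative $Z$ one has $|(I-Z)v|^2\ge|v|^2+|Zv|^2$. The letters $c,C$ denote positive constants that may depend on $\omega,\mu,\beta$, but never on $d$, $A$ or $n$, and on $h$ only through $\omega$.

\begin{proposition}\label{prop:basic}
Let $Z$ be dissipative.
\begin{enumerate}
\item[(i)] $J(v)^{1/2}\le|P(Z)v|/(N-1)!$.
\item[(ii)] Every network satisfies $\max|U|+\max|ZU|\le C(|\In\bm U|+\|L\bm U\|)$.
\item[(iii)] For every $v$ there is a network with $\In\bm U=v$, $\Out\bm U=0$ and $\|L\bm U\|\le C\|v\|_Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $Q_s\in\Pi_{N-1}$ be the Hermite interpolant of $z\mapsto e^{sz}$ at the zeros of $P$. Its coefficients, as functions of $s$, lie in $V$, and $Q_0=1$. Since $\partial_sQ_s$ interpolates $ze^{sz}$, we have $\partial_sQ_s-zQ_s=-\chi(s)P(z)$, where $\chi(s)$ is the coefficient of $z^{N-1}$ in $Q_s$. This is a divided difference of $e^{sz}$ at $N$ imaginary points, so $|\chi|\le1/(N-1)!$. Take $U=Q_s(Z)v$ and $\sigma=0$.

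(ii) The residual $U'-ZU$ lies in $V^d$. On this space the $L^2(\mu)$, maximum and $C^1$ norms are equivalent, uniformly in $d$. Duhamel's formula and $\|e^{sZ}\|\le1$ bound $U$. This bounds $U'$, and hence $ZU=U'-(U'-ZU)$.

(iii) For $\beta>0$ take $(0,v/\sqrt\beta)$. For $\beta=0$ take $(\phi v,0)$, where $\phi\in V$, $\phi(0)=1$ and $\phi(1)=0$.
\end{proof}

Part (i) makes the loss small on the first interval. It says nothing about later intervals until we control how the scheme propagates its own output.

\section{Stability analysis of PI-RPNNs}\label{sec:stab}
\subsection{An identity for scalar ODEs}
For $\phi\in V$ define
\[
X_\phi(z)=P(z)\big((\partial_s-z)^{-1}\phi\big)(0),\qquad
Y_\phi(z)=P(z)\big((\partial_s-z)^{-1}\phi\big)(1),
\]
where the inverse is taken in $V$. On $V$ we have $P(z)(\partial_s-z)^{-1}=-(P(\partial_s)-P(z))/(\partial_s-z)$. Therefore $X_\phi,Y_\phi\in\Pi_{N-1}$. The coefficients of $X_\phi$ determine $\phi(0),\dots,\phi^{(N-1)}(0)$ by a triangular system, so $\phi\mapsto X_\phi$ is a bijection of $V$ onto $\Pi_{N-1}$. Duhamel's formula gives
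\begin{equation}\label{eq:duh}
Y_\phi(z)-e^zX_\phi(z)=P(z)\int_0^1e^{z(1-s)}\phi(s)\,ds .
\end{equation}
Let $\phi_1,\dots,\phi_N$ be an $L^2(\mu)$-orthonormal basis of $V$, and let $X_\alpha,Y_\alpha$ be the corresponding polynomials. With sums over $1\le\alpha\le N$, put
\[
k_0(z,w)=\sum X_\alpha(z)\overline{X_\alpha(w)},\quad
k_1(z,w)=\sum Y_\alpha(z)\overline{Y_\alpha(w)},\quad
k_{10}(z,w)=\sum Y_\alpha(z)\overline{X_\alpha(w)} .
\]
We call the pair $(\omega,\mu)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
k_0(z,w)-k_1(z,w)=-(z+\bar w)\sum_\gamma W_\gamma(z)\overline{W_\gamma(w)}
\end{equation}
for finitely many polynomials $W_\gamma$ that span $\Pi_{N-2}$. This condition does not involve the ODE.

\begin{proposition}\label{prop:adm}
The pair $(\omega,\mu)$ is admissible in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu$ is Lebesgue measure;
\item[(ii)] $\mu$ is the Gauss--Legendre or composite midpoint rule with $M\ge M_0(\omega)$ points;
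\item[(iii)] $\mu$ is the Gauss--Legendre rule with $M\ge N$ points, and $|\omega|$ is sufficiently small.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $z$ with $P(z)\ne0$, and let $Q(\phi)=\int|\phi'-z\phi|^2d\mu$. The minimum of $Q$ over the $\phi\in V$ with prescribed $(\phi(0),\phi(1))$ is a Hermitian form in these two values. Call its matrix $G=(G_{ij})_{i,j=0,1}$. If $\phi'-z\phi=\sum r_\alpha\phi_\alpha$, then
\[
Q(\phi)=\sum|r_\alpha|^2,\qquad P(z)\phi(0)=\sum X_\alpha(z)r_\alpha,\qquad P(z)\phi(1)=\sum Y_\alpha(z)r_\alpha .
\]
The formula for a minimum-norm solution gives, with the kernels evaluated at $(z,z)$,
\[
G^{-1}=|P(z)|^{-2}\begin{pmatrix}k_0&\overline{k_{10}}\\ k_{10}&k_1\end{pmatrix}.
\]

(i) The map $\phi\mapsto\check\phi$, where $\check\phi(s)=\overline{\phi(1-s)}$, preserves $V$. For Lebesgue measure,
\begin{equation}\label{eq:refl}
Q(\check\phi)=\int_0^1|\phi'+\bar z\phi|^2ds=Q(\phi)+(z+\bar z)\big(|\phi(1)|^2-|\phi(0)|^2\big).
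\end{equation}
Hence $G_{11}-G_{00}=-(z+\bar z)$. For a $2\times2$ matrix, $(G^{-1})_{00}-(G^{-1})_{11}=(G_{11}-G_{00})\det G^{-1}$. By Lagrange's identity,
\[
k_0-k_1=-(z+\bar z)\,\frac{k_0k_1-|k_{10}|^2}{|P|^2}
=-(z+\bar z)\sum_{\alpha<\alpha'}\Big|\frac{X_\alpha Y_{\alpha'}-X_{\alpha'}Y_\alpha}{P}\Big|^2 .
\]
By \eqref{eq:duh} the quotients are polynomials, of degree at most $N-2$. Take them as the $W_\gamma$. Both sides of \eqref{eq:adm} are polynomials in $(z,\bar w)$ that agree for $w=z$, so they agree identically.

It remains to find the span of the $W_\gamma$. By bilinearity it contains $(X_\phi Y_\psi-X_\psi Y_\phi)/P$ for all $\phi,\psi\in V$. Let $a,b$ be zeros of $P$, with $a$ of multiplicity $m$, and take $\phi=s^le^{as}$, $\psi=e^{bs}$, $l<m$. We find that the span of the $W_\gamma/P$ contains
\[
\partial_a^{\,l}\Big[\frac{e^b-e^a}{b-a}\Big(\frac1{a-z}-\frac1{b-z}\Big)\Big].
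\]
Evaluating at $b=a$ for $l=1,\dots,m-1$ yields successively $(a-z)^{-2},\dots,(a-z)^{-m}$. For $b\neq a$ we obtain $(a-z)^{-1}-(b-z)^{-1}$, from $l=0$ if $e^a\ne e^b$, and from $l=1$ if $e^a=e^b$ and $m\ge2$. By nonresonance, such pairs $(a,b)$ connect all the zeros of $P$. We have therefore found $N-1$ independent functions, as required.

(ii), (iii) Let $\mu$ be symmetric about $1/2$. For imaginary $z$ we still have $Q(\check\phi)=Q(\phi)$, and so $k_0(z,z)=k_1(z,z)$. Thus $z+\bar w$ divides $k_1(z,w)-k_0(z,w)$. The quotient has degree at most $N-2$ in each variable, and admissibility says that its Hermitian coefficient matrix is positive definite. This matrix depends continuously on $\omega$ and, in the weak topology, on $\mu$. The rules in (ii) converge weakly to Lebesgue measure, and the rule in (iii) gives the Lebesgue inner product on $\Pi_{N-1}$. Both cases now follow from (i).
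\end{proof}

From now on $(\omega,\mu)$ is admissible. At a zero $a$ of $P$ we have $Y_\alpha(a)=e^aX_\alpha(a)$ and $\bar a=-a$. Hence $k_{10}(a,w)=e^ak_0(a,w)$ and $k_{10}(z,a)=e^ak_1(z,a)$. With \eqref{eq:adm} this gives
\begin{equation}\label{eq:Fa}
F_a(z):=\frac{k_{10}(z,a)}{k_0(z,a)}=e^a\big(1+c_a(z-a)+O(|z-a|^2)\big),\qquad
c_a=\frac{\sum|W_\gamma(a)|^2}{k_0(a,a)}>0 .
\end{equation}

\subsection{Dissipative systems of ODEs}
\subsubsection{Monotonicity of the training loss}
\begin{theorem}\label{thm:loss}
If $Z$ is dissipative, every network satisfies
\[
J(\Out\bm U)\le\|L\bm U\|^2 .
\]
In particular, for $g=0$ the losses satisfy $\ell_1\ge\ell_2\ge\cdots$.
\end{theorem}
\begin{proof}
Replacing $Z$ by $Z-\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $P(Z)$ is invertible. Then $L$ is a bijection of $V^d\times\C^d$. Write $L\bm U=(\sum_{\alpha\ge1}\phi_\alpha r_\alpha,\,r_0)$ and $r=(r_0,\dots,r_N)$, so that $\|L\bm U\|=|r|$. Put $X_0=\sqrt\beta P$ and $Y_0=0$, and form the block rows $\bm X=(X_\alpha(Z))_{\alpha=0}^N$ and $\bm Y=(Y_\alpha(Z))_{\alpha=0}^N$. By definition,
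\[
P(Z)\In\bm U=\bm Xr,\qquad P(Z)\Out\bm U=\bm Yr .
\]
The matrix $K=\bm X\bm X^*$ is invertible, because $1$ is a linear combination of the $X_\alpha$. Minimizing $|r|$ gives
\begin{equation}\label{eq:JR}
J(v)=|K^{-1/2}P(Z)v|^2,\qquad P(Z)R=\bm Y\bm X^*K^{-1}P(Z).
\end{equation}
Now substitute $Z^j(Z^*)^l$ for $z^j\bar w^l$ in \eqref{eq:adm}. This gives
\[
K-\bm Y\bm Y^*=\beta P(Z)P(Z)^*-\sum_\gamma W_\gamma(Z)(Z+Z^*)W_\gamma(Z)^*\ge0 .
\]
So $K^{-1/2}\bm Y$ is a contraction, and $J(\Out\bm U)=|K^{-1/2}\bm Yr|^2\le|r|^2$.
\end{proof}

\begin{corollary}\label{cor:err}
Let $A$ be dissipative and let $h>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $g=0$ and $\mu$ is Lebesgue measure, then for all $n$
\[
\max_s|U_n(s)-u(t_{n-1}+hs)|\le n\sqrt{1+\beta}\;\frac{|P(hA)u_0|}{(N-1)!}.
\]
\item[(ii)] If $g=g(t)$ is continuous and $(\bm U_n^\circ)$ is any chain, with losses $\ell_n^\circ$, then $\ell_n\le2\sum_{j\le n}\ell_j^\circ$.
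\end{enumerate}
\end{corollary}
\begin{proof}
(i) By Duhamel's formula, the $j$th interval increases the error by at most $\sqrt\beta|\sigma_j|+\|U_j'-ZU_j\|_{L^2}\le\sqrt{(1+\beta)\ell_j}$. Now use $\ell_j\le J(u_0)$ and Proposition \ref{prop:basic}(i).

(ii) Let $r_n^\circ$ be the residual of $\bm U_n^\circ$. Put $e_n=\Out(\bm U_n-\bm U_n^\circ)$ and $e_0=0$, and let $\pi$ be the orthogonal projection onto $L(\ker\In)$. The normal equations give $L(\bm U_n-\bm U_n^\circ)=r-\pi r_n^\circ$, where $\pi r=0$ and $\|r\|^2=J(e_{n-1})$. Theorem \ref{thm:loss} yields $J(e_n)\le J(e_{n-1})+\ell_n^\circ$. The residual of $\bm U_n$ is $r+(I-\pi)r_n^\circ$, so $\ell_n\le2J(e_{n-1})+2\ell_n^\circ$.
\end{proof}

\begin{remark}
The constants in Corollary \ref{cor:err} are explicit. For fixed $A$ and $h$ and bounded frequencies, (i) gives superexponential convergence in $N$. By (ii), the loss on each interval is at most twice the least total loss attainable by training all intervals at once. Thus the exponential deterioration of time marching described in \cite{chen} does not occur in the present setting.
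\end{remark}

\subsubsection{Uniform power boundedness}
The form $J$ vanishes on $\ker P(Z)$ and is small on all well-resolved components. Its monotonicity therefore does not give a uniform bound on $R^n$. That bound is our main result.

\begin{theorem}\label{thm:main}
Let $(\omega,\mu)$ be admissible and $\beta\ge0$. There is a constant $C$ such that, for every $d$, every dissipative $Z\in\C^{d\times d}$ and every $v\in\C^d$,
\begin{equation}\label{eq:main}
\sup_{n\ge0}\|R^nv\|_Z^2+\sum_{n\ge0}J(R^nv)\le C\|v\|_Z^2 .
\end{equation}
For fixed $\mu$ and $\beta$, the constant is locally bounded on the set of admissible $\omega$. If no $i\omega_j$ is an eigenvalue of $Z$, then $R^n\to0$.
\end{theorem}

We first prove a lemma about contractions. Let $p$ be a polynomial of degree $N$ with all its zeros on the unit circle. Let $x_\alpha$ be finitely many polynomials whose span contains $1$. For a matrix $T$ with $\|T\|\le1$, put
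\[
\K=\sum x_\alpha(T)x_\alpha(T)^*,\qquad D=I-T^*T,\qquad
\delta(v)^2=|p(T)v|^2+\sum_{j=0}^{N-1}|D^{1/2}T^jv|^2 .
\]
Then $cI\le\K\le CI$ and $\delta(v)\le C|v|$.

An \emph{expression} is a noncommutative polynomial in $T,T^*,\K^{-1}$ with coefficients independent of $T$. Its \emph{symbol} is its value at the scalars $T=\zeta$, $|\zeta|=1$. The symbol is a Laurent polynomial divided by a power of $k=\sum|x_\alpha|^2>0$. Two functions analytic near the zeros of $p$ are called congruent modulo $p$ if their difference vanishes there, with multiplicities.

\begin{lemma}\label{lem:calc}
The following hold with constants independent of $T$ and of its size.
\begin{enumerate}
\item[(i)] For every expression $B$, $\delta(Bv)\le C\delta(v)$.
\item[(ii)] If $B$ has symbol zero, then $|\ip{Bv}{w}|\le C\delta(v)\delta(w)$.
\item[(iii)] For every $\kappa>0$, $\delta(v)\le\kappa|v|+C_\kappa|p(T)^*v|$.
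\end{enumerate}
\end{lemma}
\begin{proof}
(i) For polynomials in $T$, this follows by division by $p$. It therefore suffices to find, for each $B$, a polynomial $B^\flat$ congruent to its symbol modulo $p$ such that
\[
|Bv-B^\flat(T)v|\le C\delta(v).
\]
This property is preserved by sums and products, so we check the generators. For $T$ it is trivial. For $T^*$, write $1=\zeta b(\zeta)+p(\zeta)/p(0)$ with a polynomial $b$. Then
\[
T^*v-b(T)v=-Db(T)v+T^*p(T)v/p(0),
\]
which is $O(\delta(v))$. So $\K^\flat$ exists. It equals $k>0$ at the zeros of $p$, and hence has a polynomial inverse $b_1$ modulo $p$. Then $|\K b_1(T)v-v|\le C\delta(v)$, and multiplication by $\K^{-1}$ settles the last generator.

(ii) Put $D_*=I-TT^*$. Modulo the two-sided ideal generated by $D$ and $D_*$, the element $T^*$ is the inverse of $T$, and all three generators commute. So for large $m$, $B\K^m$ reduces to a Laurent polynomial in $T$, which is zero by hypothesis. Hence $B$ is a finite sum of terms $B_1DB_2$ and $B_1D_*B_2$, with expressions $B_1,B_2$.

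We have $|D^{1/2}v|\le\delta(v)$. Also $T^*D_*T=D-D^2\le D$ and $v=Tb(T)v+p(T)v/p(0)$, so $|D_*^{1/2}v|\le C\delta(v)$. Each term therefore contributes at most $C\delta(B_2v)\delta(B_1^*w)$, and (i) applies.

(iii) Otherwise there are contractions $T_n$ and unit vectors $v_n$ with $p(T_n)^*v_n\to0$ and $\delta(v_n)>\kappa$. For any contraction $S$ and any $m\ge1$, we have $m(I-S)=I-S^m+\sum_{j<m}(I-S^j)(I-S)$. This gives the Landau-type inequality
\[
m|(I-S)x|\le2|x|+m^2|(I-S)^2x| .
\]
Apply it with $S=\zeta_jT_n^*$, where $\zeta_j$ is a zero of $p$, to remove repeated factors one at a time. We obtain $p_0(T_n)^*v_n\to0$, where $p_0$ has the same zeros as $p$, all simple.

By Lagrange interpolation, $(v_n)$ is a finite sum of bounded sequences $(v'_n)$, each satisfying $(I-\zeta_jT_n^*)v'_n\to0$ for one $j$. For any contraction,
\[
|(T-\zeta_j)x|^2+|D^{1/2}x|^2=2\re\ip{(I-\zeta_jT^*)x}{x}.
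\]
Hence $(T_n-\zeta_j)v'_n\to0$ and $D_n^{1/2}v'_n\to0$, and so $\delta(v'_n)\to0$. Thus $\delta(v_n)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By continuity we may again assume that $P(Z)$ is invertible. We construct a quadratic Lyapunov function that is uniformly equivalent to $\|v\|_Z^2$.

\emph{Step 1: Cayley transform.} Put $\zeta=(1+z)/(1-z)$ and $T=(I+Z)(I-Z)^{-1}$. Then $T$ is a contraction. Let $\nu=N$ if $\beta>0$, and $\nu=N-1$ if $\beta=0$. Define polynomials in $\zeta$ by
\[
p=\frac{P(z)}{(1-z)^N},\qquad x_\alpha=\frac{X_\alpha(z)}{(1-z)^\nu},\qquad y_\alpha=\frac{Y_\alpha(z)}{(1-z)^\nu}\qquad(0\le\alpha\le N).
\]
The polynomial $p$ has degree $N$, and its zeros lie on the unit circle and differ from $-1$. The $x_\alpha$ span $\Pi_\nu$. So Lemma \ref{lem:calc} applies.

We use $(I-Z)^{N-\nu}v$ as the new coordinate of inputs and outputs, and keep the names $v,R,J$. The norm $\|\cdot\|_Z$ becomes $|\cdot|$. With $\bm x=(x_\alpha(T))$ and $\bm y=(y_\alpha(T))$, we have $p(T)\In\bm U=\bm xr$ and $p(T)\Out\bm U=\bm yr$. For the rest of the proof put
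\[
w=p(T)v,\qquad \xi=\K^{-1}w .
\]
The optimal residual for the input $v$ is $r=\bm x^*\xi$, so
\begin{equation}\label{eq:cay}
c|w|^2\le J(v)\le C|w|^2,\qquad p(T)Rv=\bm y\bm x^*\K^{-1}w .
\end{equation}

\emph{Step 2: the decrease of the loss.} Proposition \ref{prop:basic}(iii) gives a network with input $v'=p(T)^*\xi$, output $0$, and residual $r'$ satisfying $|r'|\le C|v'|$. Then $\ip{r}{r'}=\ip{\xi}{p(T)v'}=|v'|^2$. Subtracting $\theta$ times this network from the optimal one leaves the output $Rv$ unchanged. By Theorem \ref{thm:loss},
\[
J(Rv)\le|r-\theta r'|^2\le J(v)-(2\theta-C\theta^2)|v'|^2 .
\]
A small fixed $\theta>0$ gives
\begin{equation}\label{eq:drop}
J(v)-J(Rv)\ge c\,|p(T)^*\xi|^2 .
\end{equation}

\emph{Step 3: the scalar stability function.} For a scalar $T=\zeta$ on the unit circle, $R$ equals $\rho=\sum y_\alpha\bar x_\alpha/k$. By \eqref{eq:adm}, $k-\sum|y_\alpha|^2=\beta|p|^2$ on the circle. Lagrange's identity then gives
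\[
k^2(1-|\rho|^2)=\beta k|p|^2+\sum_{\alpha<\alpha'}|x_\alpha y_{\alpha'}-x_{\alpha'}y_\alpha|^2 .
\]
By \eqref{eq:duh}, and trivially for $\alpha=0$, $y_\alpha$ is congruent to $e^zx_\alpha$ modulo $p$. So $p$ divides every minor in this sum, and $\rho$ is congruent to $e^z$. Together with the scalar case of \eqref{eq:drop}, this shows that
\begin{equation}\label{eq:rho}
\frac{1-|\rho|^2}{|p|^2}\ \text{ is a Laurent polynomial divided by }k^2,\text{ and is at least }c\text{ on the circle.}
\end{equation}

In the variable $z$, the function $\rho$ is the restriction of $k_{10}(z,z')/(k_0(z,z')+\beta P(z)\overline{P(z')})$ to $z'=z\in i\R$. When $z$ is a zero $a$ of $P$, this quotient does not depend on $z'$. So $d\rho/dz=F_a'(a)$ at $a$. By \eqref{eq:Fa}, at the corresponding zero $\zeta_j$ of $p$,
\begin{equation}\label{eq:ang}
\frac{\zeta_j\rho'(\zeta_j)}{\rho(\zeta_j)}=\frac{2c_a}{|1+\zeta_j|^2}>0 .
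\end{equation}

Let $f\in\Pi_{2N-1}$ be congruent to $\rho$ modulo $p^2$. Then $y_\alpha-fx_\alpha=p\,e_\alpha$ with polynomials $e_\alpha$, and \eqref{eq:cay} becomes
\begin{equation}\label{eq:split}
Rv=f(T)v+Ew,\qquad E=\sum e_\alpha(T)x_\alpha(T)^*\K^{-1}.
\end{equation}
The symbol of $E$ is $(\rho-f)/p$, which is still divisible by $p$. So is its conjugate, since on the circle $\bar p$ is a constant multiple of $\zeta^{-N}p$.

\emph{Step 4: an energy identity.} For a polynomial $H(\zeta,\eta)=\sum H_{ab}\zeta^a\bar\eta^b$, write
\[
H[x]=\sum H_{ab}\ip{DT^ax}{T^bx}.
\]
By \eqref{eq:rho} and the choice of $f$, $(|f|^2-1)/|p|^2$ is a real-valued Laurent polynomial on the circle. Write it as $2\re\gamma$, with a polynomial $\gamma$. The left side of
\[
f(\zeta)\overline{f(\eta)}-1-p(\zeta)\big(\gamma(\zeta)+\overline{\gamma(\eta)}\big)\overline{p(\eta)}=-(1-\zeta\bar\eta)H(\zeta,\eta)
\]
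vanishes for $\zeta\bar\eta=1$, so this equation defines a Hermitian polynomial $H$. Set $\eta=\zeta_j$ and differentiate at $\zeta=\zeta_j$. By \eqref{eq:ang},
\begin{equation}\label{eq:Hpos}
H(\zeta_j,\zeta_j)=\zeta_jf'(\zeta_j)/f(\zeta_j)>0 .
\end{equation}
Substituting $\ip{T^ax}{T^bx}$ for $\zeta^a\bar\eta^b$ in the definition of $H$ gives
\[
|f(T)x|^2-|x|^2=-H[x]+2\re\ip{\gamma(T)p(T)x}{p(T)x}.
\]
Let $q$ be any polynomial, and omit the argument $T$. Taking $x=qv$ and using \eqref{eq:split}, we get
\[
|qRv|^2-|qv|^2=-H[qv]+2\re\ip{\gamma qw}{qw}+2\re\ip{E^*q^*qfv}{w}+|qEw|^2 .
\]
The symbol of $E^*q^*qf$ is divisible by $p$, so it equals the symbol of $B'p$ for some expression $B'$. By Lemma \ref{lem:calc}(ii), $\ip{E^*q^*qfv}{w}=\ip{B'w}{w}+O(\delta(v)\delta(w))$. Thus
\begin{equation}\label{eq:energy}
|qRv|^2-|qv|^2=-H[qv]+\ip{B_qw}{w}+O(\delta(v)\delta(w)),
\end{equation}
where $B_q$ is a self-adjoint expression. Adding the symbols of its terms shows that $B_q$ has symbol $-|q|^2(1-|\rho|^2)/|p|^2$.

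\emph{Step 5: the choice of energy.} The form $H$ need not be positive. We use \eqref{eq:Hpos} by separating the zeros of $p$. If $\zeta_j$ has multiplicity $m_j$, put $q_{jl}=p/(\zeta-\zeta_j)^l$ for $1\le l\le m_j$. These polynomials form a basis of $\Pi_{N-1}$. For a fixed $\vartheta>0$, to be chosen, let
\[
\Phi(v)=\sum_{j,l}\vartheta^l|q_{jl}(T)v|^2,\qquad\text{so that}\qquad c|v|^2\le\Phi(v)\le C|v|^2 .
\]
Let $\widehat H$ be the remainder of $H(\zeta,\eta)\sum\vartheta^lq_{jl}(\zeta)\overline{q_{jl}(\eta)}$ on division by $p(\zeta)$ and by $\overline{p(\eta)}$. We claim that its $N\times N$ coefficient matrix is positive definite for small $\vartheta$.

Let $\lambda$ be a linear functional on polynomials that vanishes on multiples of $p$, and put $\lambda_{jl}=\lambda(q_{jl})$. We have $\zeta q_{jl}=\zeta_jq_{jl}+q_{j,l-1}$, with $q_{j0}=p$. Hence $\lambda(\zeta^aq_{jl})$ is $\zeta_j^a\lambda_{jl}$ plus a combination of the $\lambda_{jl'}$ with $1\le l'<l$. By \eqref{eq:Hpos}, with constants independent of $\vartheta$,
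\begin{align*}
\sum_{a,b}\widehat H_{ab}\lambda(\zeta^a)\overline{\lambda(\zeta^b)}
&=\sum_{j,l}\vartheta^l\sum_{a,b}H_{ab}\lambda(\zeta^aq_{jl})\overline{\lambda(\zeta^bq_{jl})}\\
&\ge\sum_{j,l}\vartheta^l\Big(c|\lambda_{jl}|^2-C\sum_{l'<l}|\lambda_{jl'}|^2\Big).
\end{align*}
For small $\vartheta$ this is positive unless $\lambda=0$. The values $\lambda(\zeta^a)$, $a<N$, are arbitrary, so the claim follows. Fix such a $\vartheta$.

For any polynomial $b$ we have $|D^{1/2}bv|\le C\delta(v)$ and $|D^{1/2}bpv|\le C\delta(w)$. The terms removed by the division are therefore $O(\delta(v)\delta(w))$, and
\begin{equation}\label{eq:flux}
\sum_{j,l}\vartheta^lH[q_{jl}v]\ge c\sum_{a<N}|D^{1/2}T^av|^2-C\delta(v)\delta(w).
\end{equation}

Next let $B=\sum\vartheta^lB_{q_{jl}}$. By \eqref{eq:rho}, for some $c>0$ the symbol of $-B-cI$ is a nonnegative Laurent polynomial divided by $k^2$. By the Fej\'er--Riesz theorem, this numerator equals $|b|^2$ on the circle for a polynomial $b$. So $B+cI+\K^{-1}b^*b\K^{-1}$ has symbol zero, and Lemma \ref{lem:calc}(ii) gives
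\begin{equation}\label{eq:gard}
\ip{Bw}{w}\le-c|w|^2+C\delta(w)^2 .
\end{equation}
Sum \eqref{eq:energy} with the weights $\vartheta^l$, and insert \eqref{eq:flux} and \eqref{eq:gard}. With Young's inequality and $|w|\le\delta(v)$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(Rv)-\Phi(v)\le-c\,\delta(v)^2+C\delta(v)\delta(w)+C\delta(w)^2\le-c|w|^2+C\delta(w)^2 .
\end{equation}

\emph{Step 6: conclusion.} By Lemma \ref{lem:calc}(i) and (iii),
\[
\delta(w)=\delta(\K\xi)\le C\delta(\xi)\le C\kappa|w|+C_\kappa|p(T)^*\xi| .
\]
Choose $\kappa$ so small that the first term is absorbed in \eqref{eq:Phi}. The second term is controlled by \eqref{eq:drop}. For a sufficiently large constant $C_1$, the form $\Psi=\Phi+C_1J$ therefore satisfies
\[
\Psi(Rv)+cJ(v)\le\Psi(v),\qquad c|v|^2\le\Psi(v)\le C|v|^2 .
\]
Iteration proves \eqref{eq:main}. When $P(Z)$ is invertible, $J$ is positive definite, and so $R^nv\to0$.

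Finally, let $\omega$ vary near a given admissible value, and keep the $q_{jl}$ and $\vartheta$ chosen for that value. The polynomials $p,x_\alpha,y_\alpha$ can be chosen continuous in $\omega$, also where frequencies merge. All other polynomials above come from them by division by $p$ or by $1-\zeta\bar\eta$, inversion modulo $p$ or $p^2$, and Fej\'er--Riesz factorization. Their degrees and coefficients therefore stay bounded. The matrix $\widehat H$ is continuous in $\omega$ and stays positive definite. The constants of Proposition \ref{prop:basic} are locally bounded, and the proof of Lemma \ref{lem:calc}(iii) applies equally to a convergent sequence of polynomials $p$. Hence $C$ is locally bounded.
\end{proof}

\subsection{Convergence for stiff semilinear systems}
Power boundedness allows perturbations to be summed over all steps. We first apply this to a nonlinear term. The loss is then no longer convex, but only stationarity is needed.

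\begin{theorem}\label{thm:semi}
Let $A$ be dissipative. Let $g$ and its real derivative $g_u$ be continuous, with $\|g_u\|\le\Lambda$. There are $c,C>0$ with the following property. If $h\Lambda\le c$, if $(\bm U_n)$ is a chain of stationary points of \eqref{eq:loss}, and if $(\bm U_n^\circ)$ is any chain, with losses $\ell^\circ_n$, then
\begin{equation}\label{eq:quasi}
\max_s|U_n-U_n^\circ|\le Ce^{C\Lambda t_n}\sum_{j\le n}(\ell_j^\circ)^{1/2}.
\end{equation}
In particular, let $\omega=h\Omega$ with $\Omega\in\R^N$ fixed, and let $\mu$ be Lebesgue measure or a Gauss--Legendre rule with $M\ge N$ points. Then there are $h_0$ and $C$, independent of $A$ and $d$, such that for all $h\le h_0$
\begin{equation}\label{eq:order}
|\hat u_n-u(t_n)|\le Ct_ne^{C\Lambda t_n}h^{N-1}\big(\|u\|_{C^N[0,t_n]}+\|g(\cdot,u(\cdot))\|_{C^{N-1}[0,t_n]}\big).
\end{equation}
\end{theorem}
\begin{proof}
Define $e_n$ and $r_n^\circ$ as in Corollary \ref{cor:err}. Write $\bm U_n-\bm U_n^\circ=\bm E+\bm F$, where $\bm E$ attains $J(e_{n-1})$ and $\In\bm F=0$. Then $L\bm E\perp L\bm F$, and $\|L\bm E\|\le C\|e_{n-1}\|_Z$ by Proposition \ref{prop:basic}(iii). The residual of $\bm U_n$ is
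\[
r_n=L\bm E+L\bm F+r_n^\circ-\Delta,\qquad \Delta=h\big(g(\cdot,U_n)-g(\cdot,U_n^\circ),\,0\big).
\]
Stationarity in the direction $\bm F$ reads $\re\ip{r_n}{L\bm F-\Gamma}=0$, where $\Gamma=(hg_uF,0)$. Put $\epsilon=h\Lambda$. By Proposition \ref{prop:basic}(ii),
\begin{equation}\label{eq:pert}
\|\Delta\|\le C\epsilon\big(\|e_{n-1}\|_Z+\|L\bm F\|\big),\qquad \|\Gamma\|\le C\epsilon\|L\bm F\| .
\end{equation}
Orthogonality and stationarity give $\|L\bm F\|\le\|r_n^\circ\|+\|\Delta\|+C\epsilon\|r_n\|$. For small $\epsilon$ it follows that
\[
e_n=Re_{n-1}+\Out\bm F,\qquad
\|\Out\bm F\|_Z\le C\|L\bm F\|\le C\big(\|r_n^\circ\|+\epsilon\|e_{n-1}\|_Z\big).
\]
Theorem \ref{thm:main} and the discrete Gronwall inequality bound $\|e_n\|_Z$ by the right side of \eqref{eq:quasi}. Proposition \ref{prop:basic}(ii) extends the bound to the whole interval.

For \eqref{eq:order}, note that all constants are uniform near $\omega=0$, by Proposition \ref{prop:adm} and Theorem \ref{thm:main}. Let $\mathcal I$ be interpolation in $V$ at $N$ fixed points that include $0$ and $1$. It is uniformly bounded for small $\omega$. Take $U_n^\circ=\mathcal I[u(t_{n-1}+h\,\cdot)]$ and $\sigma_n^\circ=0$.

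If $y\in C^m$ with $1\le m\le N$, then $\prod_{j\le m}(\partial_s-i\omega_j)\,y(t_{n-1}+hs)=O(h^m\|y\|_{C^m})$. Solving this equation with zero initial data shows that $y(t_{n-1}+h\,\cdot)$ is within $O(h^m\|y\|_{C^m})$ of $V$ in $C^1[0,1]$. Its interpolation error has the same order. Apply this to $y=u$ with $m=N$, and to $y=Au=u'-g(\cdot,u)$ with $m=N-1$. Since $\mathcal I$ commutes with $A$, we find that $(\ell_n^\circ)^{1/2}$ is at most $Ch^N$ times the bracket in \eqref{eq:order}. Now use \eqref{eq:quasi}.
\end{proof}

\subsection{Stability of PI-RPNNs with Gaussian features}
In the variable $s$, the networks of \cite{source} with $N-1$ neurons have the feature space
\[
V_\epsilon=\operatorname{span}\big\{1,\ s\,e^{-\epsilon\theta_j(s-\tau_j)^2}:\ 1\le j\le N-1\big\},\qquad\epsilon=\alpha_Uh^2 .
\]
The centers $\tau_j$ are distinct, and the $\theta_j$ are independent and uniform on $[0,1]$. Let $R_\epsilon$ be the step operator obtained from \eqref{eq:loss}, with $g=0$, when $V_\epsilon$ replaces $V$.

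\begin{corollary}\label{cor:gauss}
Let the number of neurons be odd, and let $\mu$ be Lebesgue measure or a Gauss--Legendre rule with $M\ge N$ points. For almost every draw there are $\epsilon_0,C>0$ such that
\[
\|R_\epsilon^nv\|_Z\le Ce^{C\alpha_Uh\,t_n}\|v\|_Z
\]
whenever $0<\alpha_Uh^2\le\epsilon_0$, for all $n$ and all dissipative matrices $A$ of any size.
\end{corollary}
\begin{proof}
Write $N-1=2k+1$. Up to a constant factor, the $j$th Gaussian is
\[
e^{\epsilon\theta_j(2\tau_js-s^2)}=\sum_{m=0}^{2k}\epsilon^{\lceil m/2\rceil}c_{jm}(\epsilon)s^m+O(\epsilon^{k+1})\quad\text{in }C^1[0,1],
\]
with polynomials $c_{jm}$. Up to nonzero column factors, the matrix $(c_{jm}(0))$ has rows $(1,\theta_j\tau_j,\theta_j,\dots,\theta_j^k\tau_j,\theta_j^k)$. In its determinant, the monomial $\prod_{l=1}^k(\theta_{2l}\theta_{2l+1})^l$ has coefficient $\prod_l(\tau_{2l}-\tau_{2l+1})\ne0$. So the matrix is almost surely invertible, and then $V_\epsilon$ has a basis $s^m+O(\epsilon)$, $0\le m<N$.

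After a correction by multiples of the first two basis functions, we obtain a linear bijection $\iota:\Pi_{N-1}\to V_\epsilon$ that preserves both endpoint values and differs from the identity by $O(\epsilon)$ in $C^1$. Proposition \ref{prop:basic}(ii), for $\omega=0$, gives
\[
\|L\iota\bm U-L\bm U\|\le C\epsilon(|\In\bm U|+\|L\bm U\|).
\]
Thus the minimizer for the input $v$ is unique when $\epsilon$ is small. Write it as $\iota(\bm E+\bm F)$, as in the proof of Theorem \ref{thm:semi}. That argument applies with $e_{n-1}=v$, $r_n^\circ=0$, $\Delta=(L-L\iota)(\bm E+\bm F)$ and $\Gamma=(L-L\iota)\bm F$, since these satisfy \eqref{eq:pert}. It gives $\|(R_\epsilon-R)v\|_Z\le C\epsilon\|v\|_Z$, where $R$ is the polynomial scheme. Theorem \ref{thm:main} and Gronwall's inequality yield the bound $Ce^{C\epsilon n}$, and $\epsilon n=\alpha_Uh\,t_n$.
\end{proof}

\section{Analytical examples}\label{sec:ex}
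\subsection{Example 1: an A-stable network that is unstable on a dissipative system}
This example shows that Theorem \ref{thm:main} is not a consequence of scalar stability. Take $\beta=0$ and Lebesgue measure. Choose real smooth functions $b_1,b_2,b_3$, of unit $L^2$ norm and vanishing at $0$ and $1$. Let $b_1,b_2$ be even about $1/2$ with disjoint supports, and let $b_3$ be odd. We require
\[
\kappa=\int b_1\ne0,\qquad\int b_2=0,\qquad\gamma_j=\int b_3'b_j\ne0\quad(j=1,2),
\]
and that the three numbers $\lambda_j=\int(b_j')^2$ be distinct. Once $b_1$ and $b_2$ are chosen, a generic $b_3$ will do. For $\varepsilon\ne0$, consider the features $1,\ b_1,\ b_2,\ b_3+\varepsilon s$.

Their span is invariant under $\phi\mapsto\check\phi$, so \eqref{eq:refl} gives $G_{11}=G_{00}-2\re z$. The scalar stability function is $R=-G_{10}/G_{11}$, and $G\ge0$. Hence $|R|^2\le G_{00}/G_{11}\le1$ for $\re z\le0$, and the scheme is A-stable.

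Now let $Z$ be a real $3\times3$ matrix with skew-symmetric part $S$. Write $U=v+\sum b_jw_j+\varepsilon sw_3$. The minimizer has $w_3=B_\varepsilon v$, with $B_\varepsilon$ continuous at $\varepsilon=0$, and $R=I+\varepsilon B_\varepsilon$. Put $Q=Z^TZ$ and $F_j=(\lambda_jI+Q)^{-1}$. At $\varepsilon=0$ the loss is
\[
|Zv|^2+2\kappa\ip{Qv}{w_1}+\sum_{j=1}^3\ip{F_j^{-1}w_j}{w_j}-4\sum_{j=1}^2\gamma_j\ip{w_3}{Sw_j}.
\]
With $F=\gamma_1^2F_1+\gamma_2^2F_2$, the normal equations give
\[
B_0=-2\kappa\gamma_1(I+4F_3SFS)^{-1}F_3SF_1Q .
\]
Since $F_1QF_3$ is symmetric, $\tr(F_3SF_1Q)=0$. Therefore
\[
\tr B_0=8\kappa\gamma_1\tr\big(SF\,SF_3\,SF_1QF_3\big)+O(\|S\|^5).
\]
Take $Z=S-\operatorname{diag}(\sqrt{x_1},\sqrt{x_2},\sqrt{x_3})$, with $S_{12}=S_{23}=S_{31}=\theta$. The last trace equals $\theta^3\mathcal D+O(\theta^4)$, where $\mathcal D$ is the determinant of the values at $x_1,x_2,x_3$ of
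\[
\frac{\gamma_1^2}{\lambda_1+x}+\frac{\gamma_2^2}{\lambda_2+x},\qquad\frac1{\lambda_3+x},\qquad\frac{x}{(\lambda_1+x)(\lambda_3+x)} .
\]
Their poles show that these functions are linearly independent, so $\mathcal D\ne0$ for suitable $x_j>0$. Fix a small $\theta$ with $\tr B_0\ne0$. For small $\varepsilon$ of the appropriate sign, $\tr R>3$. Thus $R$ has an eigenvalue outside the unit disc, although $Z+Z^T$ is negative definite.

\subsection{Example 2: systems with stable eigenvalues}
No choice of frequencies allows dissipativity to be replaced by stability of the eigenvalues.

\begin{proposition}\label{prop:hurwitz}
For every admissible $(\omega,\mu)$ and every $\beta\ge0$, there is a matrix $Z$ with all its eigenvalues in the open left half-plane such that $R$ has an eigenvalue of modulus greater than $1$.
\end{proposition}
\begin{proof}
By \eqref{eq:JR} and continuity, $R$ has the same spectrum as $\bm Y\bm X^*K^{-1}$, for every $Z$. Let $a$ be a zero of $P$. The kernel
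\[
\sum_{\alpha\ge0}\big(Y_\alpha(z)-F_a(z)X_\alpha(z)\big)\overline{X_\alpha(w)}
\]
vanishes for $z=a$ and for $w=a$. It does not vanish identically. Otherwise $Y_\phi=F_aX_\phi$ for all $\phi\in V$, since the nonzero $X_\alpha$ are independent, and this contradicts nonresonance. Its lowest homogeneous part at $(a,a)$ therefore has degree $m\ge2$, and contains only terms $(z-a)^j(\bar w-\bar a)^l$ with $j,l\ge1$.

Take $Z=aI+\theta S$, with $S$ strictly upper triangular and $\theta\downarrow0$. Then
\[
B:=\theta^{-1}\big(e^{-a}\bm Y\bm X^*K^{-1}-I\big)=S_\theta+\theta^{m-1}\sum_{j+l=m}c_{jl}S^j(S^*)^l+O(\theta^m).
\]
Here $S_\theta=c_aS+O(\theta)$ is strictly upper triangular, and the $c_{jl}$ are not all zero. So $\tr B$ and $\tr B^2$ are $O(\theta^{m-1})$, and
\[
\tr B^3=3c_a^2\theta^{m-1}\sum_{j+l=m}c_{jl}\tr\big(S^{j+2}(S^*)^l\big)+O(\theta^m).
\]
Let $S=e^{i\varphi}S_0$, where $S_0$ has size $m+2$ and all entries above the diagonal equal to $1$. The traces for $S_0$ are positive, and the exponents $j+2-l$ of $e^{i\varphi}$ are distinct. Hence the sum is nonzero for some $\varphi$.

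Suppose that the spectrum of $R$ lay in the closed unit disc along a sequence $\theta\downarrow0$. The eigenvalues $\lambda$ of $B$ would then satisfy $\re\lambda\le0$, so that
\[
\sum|\lambda|^2=2\sum(\re\lambda)^2-\re\tr B^2\le2|\tr B|^2+|\tr B^2|=O(\theta^{m-1}).
\]
This gives $\tr B^3=O(\theta^{3(m-1)/2})$, a contradiction. So $R$ is unstable for small $\theta$, and remains so when $Z$ is replaced by $Z-\varepsilon I$ with $\varepsilon>0$ small.
\end{proof}

The limit scheme analyzed in \cite{source} has $V=\Pi_1$, $\beta=0$ and the collocation points $1/M,2/M,\dots,1$. For it there is a real $3\times3$ example. If $m_1,m_2$ are the first two moments of $\mu$, then
\begin{equation}\label{eq:lin}
R=I+\big(I-m_1(Z+Z^*)+m_2Z^*Z\big)^{-1}(I-m_1Z^*)Z .
\end{equation}
Put $Y=Z(I-m_1Z)^{-1}$ and $\varsigma=m_2-m_1^2$, which is positive for $M\ge2$. Then $R$ is similar to $I+(I+\varsigma Y^*Y)^{-1}Y$. The choice
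\[
Y=-\theta\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix}\qquad\text{gives}\qquad\tr R=3+\varsigma\theta^3+O(\theta^5)>3
\]
for small $\theta>0$. The matrix $Z=Y(I+m_1Y)^{-1}$ is strictly upper triangular. Adding a small negative diagonal, with equal or distinct entries, preserves $\tr R>3$. So the scheme can be unstable when all eigenvalues are real and negative. The conclusion of \cite[Theorem 3.3]{source}, whose proof trains the network in Jordan coordinates, therefore does not extend to training in the given coordinates.

\subsection{Example 3: the Euclidean norm with exact initial conditions}
For $\beta=0$, the graph norm in Theorem \ref{thm:main} cannot be replaced by the Euclidean norm. With $V=\Pi_1$ and Lebesgue measure, \eqref{eq:lin} gives
\[
Z=\begin{pmatrix}0&a\\-a&-a^2\end{pmatrix},\qquad
R_{12}=\frac{a+\frac56a^3+\frac16a^5}{1+\frac53a^2+\frac79a^4}\sim\frac{3a}{14}\quad(a\to\infty).
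\]
These matrices $Z$ are dissipative, so even a single step is not uniformly bounded in the Euclidean norm. By Theorem \ref{thm:main}, any fixed $\beta>0$ removes this effect.

\section{Conclusions}
For residual minimization, the scalar test equation does not decide stability on systems, and neither do the eigenvalues. For Fourier and polynomial features we have nevertheless obtained a counterpart of von Neumann's theorem. On every dissipative linear system, and for every step size, the training loss is nonincreasing and the step operator is uniformly power bounded. Stiffness-independent convergence of arbitrary order for semilinear systems follows, as does a stability bound for flat Gaussian features.

The analysis assumes equal steps and no ridge term. The constants in Theorem \ref{thm:loss} and Corollary \ref{cor:err} are explicit. We have not estimated how the constant in Theorem \ref{thm:main}, or the number $M_0(\omega)$ of collocation points, grows with the number of features.

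\end{document}
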